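# PROXIMAL METHODS WITH DIMENSION-FREE ERROR TOLERANCES OF OPTIMAL ORDER FOR COMMON ZERO PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We look for an $\varepsilon$-approximate common zero of finitely many maximal monotone operators in a Hilbert space which is also an $\varepsilon$-approximate fixed point of finitely many quasi-nonexpansive mappings. Resolvents are evaluated with error $\delta_1$ and mappings with error $\delta_2$. Some ball of radius $\delta_*$, centered within distance $D$ of the starting point, meets every zero set and every fixed point set. We show that a remotest set method with proximal parameters in $[1,\Lambda]$ succeeds when $\delta_1$, $\delta_2$, $\delta_*$ are at most small absolute multiples of $\min\{\varepsilon,\Lambda\varepsilon^2/D\}$, $\varepsilon^2/D$, $\varepsilon$, respectively. If there are only monotone operators and large parameters are allowed, a second method succeeds whenever $2\delta_1+\delta_*<\varepsilon$, in $\lceil 2D/(\varepsilon-2\delta_1-\delta_*)\rceil$ iterations. In infinite dimension and for $\varepsilon\le D/4$, no method with an a priori bound on its number of evaluations improves these three orders, or the threshold $2\delta_1+\delta_*$, for all finite families.

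**Keywords.** Chebyshev center; Computational errors; Lower bound; Monotone operator; Proximal point method; Remotest set control.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 90C25, 90C60.

## 1. Introduction

The classical convergence theory of the proximal point method [13] requires summable errors. When the errors are only bounded, one asks how large they may be if an approximate solution of prescribed quality is wanted. For finite families of operators this question was studied by Zaslavski [18, 19, 20, 21]. For one operator it was recently treated by Tikhonov regularization in [6]. Related convergence results for remotest controls and for approximate projections can be found in [1, 5].

The closest result to ours is Theorem 3.1 of [21]. It shows that the proximal point method with remotest set control reaches accuracy $\varepsilon$ in $O(D^2/\varepsilon^2)$ iterations, provided that the errors and the inconsistency of the problem are small multiples of $\varepsilon^2/D$. Here $D$ bounds the initial distance. We replace this requirement by conditions of the best possible order. In particular, with large enough proximal parameters, the resolvent errors and the inconsistency may be fixed fractions of $\varepsilon$, whatever $D$ and the number of operators are. For monotone operators alone, again with large parameters, we also find the exact threshold and reduce the number of iterations to $O(D/\varepsilon)$ away from it.

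Let $X$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $d(x,C)$ for the distance from $x$ to a set $C$. An operator $T:X\to2^X$ is monotone if

$$\langle a-a',y-y'\rangle\ge0\quad\text{whenever } a\in T(y),\ a'\in T(y'),\tag{1}$$

and maximal monotone if, moreover, it has no proper monotone extension. For such an operator and $c>0$, the resolvent $P_{c,T}=(I+cT)^{-1}$ is single-valued and defined on all of $X$ [9], and

$$y=P_{c,T}(w)\iff c^{-1}(w-y)\in T(y).\tag{2}$$

The mappings $P_{c,T}$, $I-P_{c,T}$ and $2P_{c,T}-I$ are nonexpansive [2, Chapters 4 and 23]. Put

$$F(T)=\{z:0\in T(z)\},\qquad F_\varepsilon(T)=\{y:T(y)\cap B(0,\varepsilon)\ne\emptyset\}.$$

If $T$ is the normal cone operator $N_C$ of a nonempty closed convex set $C$, then $F(T)=F_\varepsilon(T)=C$, and $P_{c,T}$ is the projection onto $C$ for every $c$.

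Throughout, $\mathscr L_1$ is a finite family of maximal monotone operators and $\mathscr L_2$ is a finite family of mappings $Q:X\to X$ with fixed point sets $\mathrm{Fix}(Q)$. One of the two families may be empty. Each $Q\in\mathscr L_2$ is quasi-nonexpansive:

$$\|Q(x)-z\|\le\|x-z\|,\qquad x\in X,\ z\in\mathrm{Fix}(Q).\tag{3}$$

As in [21], the goal is to find a point of the set

$$\tilde F_\varepsilon=\bigcap_{T\in\mathscr L_1}\big(B(0,\varepsilon)+F_\varepsilon(T)\big)\ \cap\bigcap_{Q\in\mathscr L_2}\{x:\|x-Q(x)\|\le\varepsilon\}.$$

An exact common solution need not exist. We fix $x_0\in X$, $D>0$, $\delta_*\ge0$ and make the following assumption.

**(A)** There is $z_*\in B(x_0,D)$ such that $B(z_*,\delta_*)$ meets $F(T)$ for every $T\in\mathscr L_1$ and meets $\mathrm{Fix}(Q)$ for every $Q\in\mathscr L_2$.

Let $\delta_1,\delta_2\ge0$. A *computed value* of $P_{c,T}(w)$ is an arbitrary point of $B(P_{c,T}(w),\delta_1)$. A computed value of $Q(w)$ is an arbitrary point of $B(Q(w),\delta_2)$. As in [21], the error bounds do not depend on $w$ or $c$. Operations which involve no evaluation of an operator are regarded as exact.

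## 2. Auxiliary Results

A computed resolvent gives a vector which approximately separates the current point from $F(T)$. The use of such separators goes back to [15]. An error $\delta_1$ in this vector changes its inner product with $x-z_*$ by as much as $D\delta_1$, and this leads to the restriction $\delta_1=O(\varepsilon^2/D)$. We now construct a separator whose error is only $O(\delta_1/\Lambda)$.

Let $\Lambda\ge1$. For integers $j\ge0$ set

$$c_j=\min\{2^{2^j+2j-1},\Lambda\},\qquad\gamma_j=2^{-j-2},$$

and let $J$ be the least $j\ge0$ with $c_j>\Lambda/8$. Then $c_0=1$. Since $c_j=\Lambda$ when $2^j\ge\log_2(2\Lambda)$,

$$J\le\lceil\log_2\log_2(2\Lambda)\rceil.\tag{4}$$

If $j<J$, then $c_j=2^{2^j+2j-1}\le\Lambda/8$, and therefore

$$8c_j\le c_{j+1}\le2^{3-2j}c_j^2.\tag{5}$$

Given a maximal monotone operator $T$ and $x\in X$, put $w_0=x$. For $j=0,\dots,J$, let $\tilde y_j$ be a computed value of $P_{c_j,T}(w_j)$ and define

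$$b_j=c_j^{-1}(w_j-\tilde y_j),\qquad w_{j+1}=x+(1-\gamma_j)c_{j+1}b_j\quad(\text{if } j<J).\tag{6}$$

We call $b_J$ a *refined residual* of $T$ at $x$. Without the errors and the factors $1-\gamma_j$, this is the proximal point method for $a\mapsto T^{-1}(a)-x$, that is, a method of multipliers in the sense of [14].

**Lemma 2.1.** *Let $b$ be a refined residual of $T$ at $x$, and suppose that $r:=\|x-P_{1,T}(x)\|\ge23\delta_1$. Then there is $a\in X$ such that $\|a-b\|\le8\delta_1/\Lambda$,*

$$\|a\|,\ \|b\|\le\tfrac{25}{16}r,\qquad\text{and}\qquad\langle a,x-z\rangle\ge\tfrac5{16}r^2\quad\text{for all }z\in F(T).$$

*Proof.* For $j=0,\dots,J$ put

$$y_j=P_{c_j,T}(w_j),\qquad a_j=c_j^{-1}(w_j-y_j),\qquad d_j=x-y_j.$$

By (2) and (6),

$$a_j\in T(y_j),\qquad\|a_j-b_j\|\le\delta_1/c_j,\qquad a_0=d_0,\qquad\|a_0\|=r.\tag{7}$$

Take $a=a_J$. Since $c_J>\Lambda/8$, we have $\|a-b\|\le8\delta_1/\Lambda$. Set $\tau_j=\gamma_jc_{j+1}$ for $j<J$ and $\tau_J=8\gamma_Jc_J$. By (5),

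$$2=\tau_0\le\tau_1\le\dots\le\tau_J.\tag{8}$$

We first bound the norms. Let $j<J$ and $c=c_{j+1}$. The nonexpansive mapping $I-P_{c,T}$ sends $w_{j+1}$ to $ca_{j+1}$ and sends $y_0+ca_0$ to $ca_0$. Moreover,

$$w_{j+1}-(y_0+ca_0)=(1-\gamma_j)c(b_j-a_0)-(\tau_j-1)a_0.$$

Hence

$$\|a_{j+1}-a_0\|\le\|b_j-a_0\|+(\gamma_j-c^{-1})r.$$

By (7) and the inequality $\delta_1\le r$, the numbers $s_j=\|a_j-a_0\|+\delta_1/c_j$ therefore satisfy $s_{j+1}\le s_j+\gamma_jr$. Since $s_0=\delta_1$ and $\sum_j\gamma_j\le1/2$,

$$\|a_J\|,\ \|b_J\|\le r+s_J\le\tfrac32r+\delta_1\le\tfrac{25}{16}r.$$

To prove the separation inequality, define

$$G_j=\langle a_j,d_j\rangle-\frac{\|d_j\|^2}{2\tau_j}.$$

Then $G_0=3r^2/4$. Let $j<J$, $c=c_{j+1}$ and $f=(1-\gamma_j)c(b_j-a_j)$. By (6),

$$ca_{j+1}=(1-\gamma_j)ca_j+d_{j+1}+f.\tag{9}$$

Thus $c(a_{j+1}-a_j)=d_{j+1}+f-\tau_ja_j$. By (1), $\langle a_{j+1}-a_j,d_{j+1}-d_j\rangle\le0$, and so

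$$\begin{aligned}\tau_j\langle a_j,d_{j+1}-d_j\rangle&\ge\langle d_{j+1}+f,d_{j+1}-d_j\rangle\\&=\tfrac12\big(\|d_{j+1}\|^2-\|d_j\|^2-\|f\|^2+\|d_{j+1}-d_j+f\|^2\big).\end{aligned}$$

Dropping the last square, we obtain

$$\langle a_j,d_{j+1}\rangle\ge G_j+\frac{\|d_{j+1}\|^2-\|f\|^2}{2\tau_j}.\tag{10}$$

Now take the inner product of (9) with $c^{-1}d_{j+1}$, and use (10) together with

$$\langle d_{j+1}+f,d_{j+1}\rangle\ge\tfrac12\big(\|d_{j+1}\|^2-\|f\|^2\big),\qquad\frac{1-\gamma_j}{\tau_j}+\frac1c=\frac1{\tau_j}.$$

This gives

$$\langle a_{j+1},d_{j+1}\rangle\ge(1-\gamma_j)G_j+\frac{\|d_{j+1}\|^2-\|f\|^2}{2\tau_j}.\tag{11}$$

By (5) and (7),

$$\frac{\|f\|^2}{2\tau_j}\le\frac{c_{j+1}\delta_1^2}{2\gamma_jc_j^2}\le2^{4-j}\delta_1^2.$$

Consequently, (8) and (11) imply $G_{j+1}\ge(1-\gamma_j)G_j-2^{4-j}\delta_1^2$. Since $\prod_j(1-\gamma_j)\ge1-\sum_j\gamma_j\ge1/2$ and $32/23^2<1/16$,

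$$G_J\ge\tfrac38r^2-32\delta_1^2\ge\tfrac5{16}r^2.$$

Finally, if $z\in F(T)$, then (1) yields

$$\langle a_J,x-z\rangle=\langle a_J,d_J\rangle+\langle a_J,y_J-z\rangle\ge G_J.\qquad\square$$

The next two lemmas are known, and we prove them for completeness. The *Chebyshev center* of points $u^1,\dots,u^m\in X$ is the center of the smallest ball containing them.

**Lemma 2.2.** *The Chebyshev center $x$ of $u^1,\dots,u^m$ exists and is unique, and for every $z\in X$,*

$$\max_i\|u^i-x\|^2+\|x-z\|^2\le\max_i\|u^i-z\|^2.$$

*Proof.* The function $\phi(z)=\max_i\|u^i-z\|^2$ is the sum of $\|z\|^2$ and a maximum of finitely many continuous affine functions. It therefore has a unique minimizer $x$, and for $t\in(0,1)$,

$$\phi(x)\le\phi((1-t)x+tz)\le(1-t)\phi(x)+t\phi(z)-t(1-t)\|x-z\|^2.$$

Subtract $(1-t)\phi(x)$, divide by $t$ and let $t\to0$. $\square$

The last lemma combines the transportation formula with the Brøndsted–Rockafellar property of enlargements [4].

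**Lemma 2.3.** *Let $T$ be maximal monotone, $z\in F(T)$, $c,\rho,\eta>0$ and $w_0,\dots,w_{n-1}\in B(z,\rho)$. Put $\bar y=n^{-1}\sum_kP_{c,T}(w_k)$. Then there are $y\in B(\bar y,\eta)$ and $a\in T(y)$ with*

$$\|a\|\le\frac\rho c+\frac{\rho^2}{4c\eta}.$$

*Proof.* Let $y_k=P_{c,T}(w_k)$ and $a_k=c^{-1}(w_k-y_k)\in T(y_k)$, and denote arithmetic means by bars. The mapping $I-P_{c,T}$ is nonexpansive and vanishes at $z$, so $\|\bar a\|\le\rho/c$. The inequality $4\langle u,v\rangle\le\|u+v\|^2$ gives

$$E:=\frac1n\sum_k\langle a_k-\bar a,y_k-\bar y\rangle\le\frac1{4cn}\sum_k\|w_k-\bar w\|^2\le\frac{\rho^2}{4c}.$$

Put $\mu=4c\eta^2/\rho^2$, $y=P_{\mu,T}(\bar y+\mu\bar a)$ and $a=\bar a+\mu^{-1}(\bar y-y)$. Then $a\in T(y)$, and by (1),

$$0\le\frac1n\sum_k\langle a_k-a,y_k-y\rangle=E-\mu^{-1}\|\bar y-y\|^2.$$

Hence $\|\bar y-y\|\le\eta$ and $\|a-\bar a\|\le\eta/\mu=\rho^2/(4c\eta)$. $\square$

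## 3. The Main Results

Theorem 3.1 of [21] assumes that $\|x_0\|,\|z_*\|\le M$, where $M\ge1$, that $\varepsilon\le1/4$, and that the proximal parameters are at least $\bar\lambda>0$. In place of (3) it requires, for some $\bar c\in(0,1]$,

$$\|Q(x)-z\|^2+\bar c\|x-Q(x)\|^2\le\|x-z\|^2,\qquad x\in X,\ z\in\mathrm{Fix}(Q).\tag{12}$$

The next iterate is a computed value of the operator with the largest exact displacement. With $\varepsilon_0=\varepsilon\min\{\bar\lambda,1\}/2$, a point of $\tilde F_\varepsilon$ is reached within $\lfloor8(4M+1)^2\bar c^{-1}\varepsilon_0^{-2}\rfloor+1$ iterations if

$$\delta_1,\delta_2,\delta_*\le\frac{\bar c\,\varepsilon_0^2}{64(M+1)}.\tag{13}$$

A tolerance for $\delta_1$ of larger order requires a change in the iteration. Indeed, let $0<\delta_1<D$, and consider the normal cones of two lines through the origin of the plane at an angle $\varphi$ with $D(1-\cos\varphi)=\delta_1$. Start on one line at a point of norm $D$, and let each error restore the norm of the projection to $D$. Whatever the proximal parameters, every iterate is at distance $D\sin\varphi>\sqrt{D\delta_1}$ from one of the lines.

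Our first method keeps the remotest set control, now based on computed values, and moves along a refined residual.

**Theorem 3.1.** *Let (A) hold, $\varepsilon>0$, $\Lambda\ge1$, and*

$$\delta_1,\delta_2,\delta_*\le\frac\varepsilon{25},\qquad\delta_1\le\frac{\Lambda\varepsilon^2}{128D},\qquad\delta_2\le\frac{\varepsilon^2}{16D}.\tag{14}$$

*For $k=0,1,\dots$ proceed as follows.*

*(a) Obtain computed values of $P_{1,T}(x_k)$, $T\in\mathscr L_1$, and of $Q(x_k)$, $Q\in\mathscr L_2$. Let $\tilde y$ be one of them which is farthest from $x_k$. If $\|x_k-\tilde y\|\le24\varepsilon/25$, stop.*

*(b) If $\tilde y$ comes from $T\in\mathscr L_1$, let $b$ be a refined residual of $T$ at $x_k$ with $\tilde y_0=\tilde y$. If it comes from $Q\in\mathscr L_2$, let $b=x_k-\tilde y$. Set*

$$x_{k+1}=x_k-\frac\varepsilon{10}\,\frac b{\|b\|}.$$

*Then the method is well defined and stops at an index $q\le100D^2/\varepsilon^2$. Moreover, $x_0,\dots,x_q\in B(z_*,D)$ and $x_q\in\tilde F_\varepsilon$. All proximal parameters lie in $[1,\Lambda]$, and step (b) uses at most $\lceil\log_2\log_2(2\Lambda)\rceil$ evaluations.*

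*Proof.* The last assertion follows from the definition of $c_j$ and from (4).

Suppose that $\|x_k-z_*\|\le D$, which is true for $k=0$, and that the method does not stop at $k$. Let $r$ be the exact displacement of the selected operator, that is, $\|x_k-P_{1,T}(x_k)\|$ or $\|x_k-Q(x_k)\|$. By (14),

$$r>\tfrac{23}{25}\varepsilon\ge23\max\{\delta_1,\delta_2\}.\tag{15}$$

By (A), the selected operator has a zero, or a fixed point, $z\in B(z_*,\delta_*)$. We claim that there is $a\in X$ with

$$\|a\|,\|b\|\le\tfrac{25}{16}r,\qquad\|a-b\|\le\frac{\varepsilon^2}{16D},\qquad\langle a,x_k-z\rangle\ge\tfrac5{16}r^2.\tag{16}$$

For $T\in\mathscr L_1$ this follows from Lemma 2.1, (14) and (15). For $Q\in\mathscr L_2$ take $a=x_k-Q(x_k)$. Then $\|a\|=r$ and $\|a-b\|\le\delta_2$, and squaring (3) gives $\langle a,x_k-z\rangle\ge r^2/2$. So (16) again follows from (14) and (15).

By (14) and (16),

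$$\begin{aligned}\langle b,x_k-z_*\rangle&=\langle a,x_k-z\rangle+\langle a,z-z_*\rangle+\langle b-a,x_k-z_*\rangle\\&\ge\tfrac1{16}(5r^2-r\varepsilon-\varepsilon^2).\end{aligned}$$

The polynomial $5t^2-\frac72t-1$ is positive for $t\ge23/25$. Applying this with $t=r/\varepsilon$, we get

$$\langle b,x_k-z_*\rangle>\tfrac5{32}r\varepsilon\ge\tfrac\varepsilon{10}\|b\|.$$

In particular $b\ne0$, and

$$\|x_{k+1}-z_*\|^2=\|x_k-z_*\|^2-\frac{\varepsilon}{5\|b\|}\langle b,x_k-z_*\rangle+\frac{\varepsilon^2}{100}\le\|x_k-z_*\|^2-\frac{\varepsilon^2}{100}.$$

By induction, all iterates lie in $B(z_*,D)$ and the method stops at some $q\le100D^2/\varepsilon^2$.

At $x_q$ every exact displacement is at most $24\varepsilon/25+\varepsilon/25=\varepsilon$. For $Q\in\mathscr L_2$ this is the required inequality. For $T\in\mathscr L_1$ put $y=P_{1,T}(x_q)$. Then $x_q-y\in T(y)\cap B(0,\varepsilon)$, so $y\in F_\varepsilon(T)$ and $x_q\in B(0,\varepsilon)+F_\varepsilon(T)$. Thus $x_q\in\tilde F_\varepsilon$. $\square$

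**Remark 3.2.** In the setting of [21] we may take $D=2M$. Then (13) implies (14) already for $\Lambda=1$, when step (b) needs no evaluation. Our bound $400M^2/\varepsilon^2$ is smaller than the iteration bound of [21], and $\bar c$ plays no role. For $\Lambda=\max\{1,6D/\varepsilon\}$, the conditions on $\delta_1$ and $\delta_*$ reduce to

$$\delta_1,\delta_*\le\varepsilon/25,$$

at the cost of $O(\log\log(D/\varepsilon))$ extra evaluations per iteration as $D/\varepsilon\to\infty$. If the parameters must be at least $\bar\lambda>1$, one applies the theorem to the operators $\bar\lambda T$ and notes that $F_\varepsilon(\bar\lambda T)\subset F_\varepsilon(T)$.

When $\mathscr L_2=\emptyset$, both the constants and the number of iterations can be improved. Our second method is the product space Douglas–Rachford iteration [7, 16] with the arithmetic mean replaced by the Chebyshev center. Finding this center is a finite-dimensional quadratic program and needs no evaluation of the operators. A different use of centers in Douglas–Rachford methods appears in [3].

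Ergodic estimates for inexact splitting methods are known [8, 12]. For exact projections onto sets $C_i$ with a common point, the order $1/n$ also follows by applying the minimax method of [11, Section 2.3] to $\max_id(\cdot,C_i)^2$. The contribution of the next theorem is to attain this order for each operator, with no dependence on their number, together with the smallest possible error term.

**Theorem 3.3.** *Let $\mathscr L_1=\{T_1,\dots,T_m\}$, $\mathscr L_2=\emptyset$, $c>0$, and let (A) hold. Put $u_0^i=x_0$ for all $i$. For $k\ge0$ let $\tilde y_k^i$ be a computed value of $y_k^i=P_{c,T_i}(2x_k-u_k^i)$, set*

$$u_{k+1}^i=u_k^i+\tilde y_k^i-x_k,\qquad i=1,\dots,m,\tag{17}$$

*and let $x_{k+1}$ be the Chebyshev center of $u_{k+1}^1,\dots,u_{k+1}^m$. Put $\bar x_n=n^{-1}\sum_{k=1}^nx_k$.*

*(i) If $T_i=N_{C_i}$ for all $i$, then for every $n\ge1$,*

$$\max_id(\bar x_n,C_i)\le2\delta_1+\delta_*+\frac Dn.$$

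*(ii) For arbitrary maximal monotone $T_i$, suppose that $\eta:=(\varepsilon-2\delta_1-\delta_*)/2>0$. If $n\ge D/\eta$ and $c\ge2n^2\varepsilon/\eta$, then $\bar x_n\in\tilde F_\varepsilon$.*

*Proof.* Put $\sigma=\delta_1+\delta_*$, $w_k^i=2x_k-u_k^i$ and $R_k=\max_i\|u_k^i-z_*\|$. Choose $z_i\in F(T_i)\cap B(z_*,\delta_*)$. By Lemma 2.2, for all $k\ge0$ and all $i$,

$$\|u_k^i-x_k\|^2+\|x_k-z_*\|^2\le R_k^2.\tag{18}$$

The mapping $2P_{c,T_i}-I$ is nonexpansive and fixes $z_i$. Hence

$$\|2\tilde y_k^i-w_k^i-z_*\|\le2\delta_1+\delta_*+\|w_k^i-z_i\|\le\|w_k^i-z_*\|+2\sigma.\tag{19}$$

By (17), $u_{k+1}^i$ is the midpoint of $u_k^i$ and $2\tilde y_k^i-w_k^i$. Also, $x_k$ is the midpoint of $u_k^i$ and $w_k^i$. Using (19), the parallelogram law and (18), we find

$$\begin{aligned}\|u_{k+1}^i-z_*\|&\le\tfrac12\|u_k^i-z_*\|+\tfrac12\|w_k^i-z_*\|+\sigma\\&\le\big(\tfrac12\|u_k^i-z_*\|^2+\tfrac12\|w_k^i-z_*\|^2\big)^{1/2}+\sigma\\&=\big(\|u_k^i-x_k\|^2+\|x_k-z_*\|^2\big)^{1/2}+\sigma\le R_k+\sigma.\end{aligned}$$

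Therefore

$$R_k\le D+k\sigma,\qquad k\ge0.\tag{20}$$

Summing (17) over $k=0,\dots,n-1$ and using $u_0^i=x_0$ gives

$$\sum_{k=1}^nx_k-\sum_{k=0}^{n-1}\tilde y_k^i=x_n-u_n^i.$$

Let $\bar y^i=n^{-1}\sum_{k=0}^{n-1}y_k^i$. By (18) and (20),

$$\|\bar x_n-\bar y^i\|\le\delta_1+\frac{R_n}n\le2\delta_1+\delta_*+\frac Dn.\tag{21}$$

If $T_i=N_{C_i}$, then $\bar y^i\in C_i$, and (i) follows.

Under the assumptions of (ii), the right side of (21) is at most $\varepsilon-\eta$. For $k<n$, (18) and (20) yield

$$\|w_k^i-z_i\|\le\|x_k-u_k^i\|+\|x_k-z_*\|+\delta_*\le\sqrt2R_k+\delta_*\le\sqrt2(D+n\sigma)\le\sqrt2\,n\varepsilon.$$

Lemma 2.3 with $\rho=\sqrt2\,n\varepsilon$ provides $y\in B(\bar y^i,\eta)$ and $a\in T_i(y)$ such that

$$\|a\|\le\frac\varepsilon c\Big(\sqrt2\,n+\frac{n^2\varepsilon}{2\eta}\Big)\le\frac\varepsilon c\cdot\frac{2n^2\varepsilon}\eta\le\varepsilon,$$

where we used $\eta\le\varepsilon$. Thus $y\in F_\varepsilon(T_i)$ and $\|\bar x_n-y\|\le\varepsilon$. Since $i$ is arbitrary, (ii) follows. $\square$

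## 4. Sharpness of the Main Results

We take $x_0=0$. A *method* is given $D,\varepsilon,\delta_1,\delta_2,\delta_*$ and the sizes of the two families. It requests at most $N$ computed values and then returns a point. The finite number $N$ may depend on these data in any way, but not on the operators. Each request (operator, point, proximal parameter) and the output are arbitrary measurable functions of the earlier answers and of the random choices of the method.

**Theorem 4.1.** *Let $X$ be infinite-dimensional, $0<\varepsilon\le D/4$, $\Lambda\ge1$ and $p\in(0,1)$. Consider any of the following cases.*

*(i) $\mathscr L_1$ has two elements, $\mathscr L_2=\emptyset$, $\delta_*=0$, only parameters $c\in(0,\Lambda]$ are allowed, and $\delta_1>\min\{\varepsilon,4\Lambda\varepsilon^2/D\}$.*

*(ii) $\mathscr L_1=\emptyset$, $\mathscr L_2$ has one element, which satisfies (12) with $\bar c=1$, $\delta_*=0$, and $\delta_2\ge2\varepsilon^2/D$.*

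*(iii) $\mathscr L_2=\emptyset$, $2\delta_1+\delta_*>\varepsilon$, and $\mathscr L_1$ consists of sufficiently many normal cone operators, their number depending only on $p,D,\varepsilon,\delta_1,\delta_*$.*

*Then for every method there are a family of the stated kind satisfying (A) and a choice of computed values for which the output belongs to $\tilde F_\varepsilon$ with probability less than $p$.*

*Proof.* In cases (i) and (ii) we hide one direction from the method, in the spirit of [10]. Fix an orthonormal sequence $e,e_1,e_2,\dots$, a number $\zeta>0$ and a rule for answering requests. Run the method with this rule. The requested points and the output form a random set $W$ of at most $N+1$ points. By Bessel's inequality, $\max_{w\in W}|\langle w,e_l\rangle|\to0$ as $l\to\infty$ for every outcome. Hence there is $v=e_l$ such that, with probability greater than $1-p$, the set $W$ lies in the slab

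$$S=\{w:|\langle w,v\rangle|\le\zeta\}.$$

It suffices to specify $\zeta$ and the rule independently of $v$, and then to give a family satisfying (A) such that the rule returns computed values on $S$ and $S\cap\tilde F_\varepsilon=\emptyset$. Requests outside $S$ are answered exactly.

*Case (i).* Suppose first that $\delta_1>\varepsilon$. Put $\delta=\min\{\delta_1,D\}$ and $\zeta=(\delta-\varepsilon)/2$, and take the operators $N_{\{\delta v\}}$ and $0$. Their common zero is $\delta v\in B(0,D)$. A request at $w$ is answered by $0$ for the first operator and by $w$ for the second. These are computed values. Every point of $S$ is at distance at least $\delta-\zeta>\varepsilon$ from $\delta v$.

Now suppose that $4\Lambda\varepsilon^2/D<\delta_1\le\varepsilon$. Put $\zeta=D/8$, $\mu=\delta_1/\Lambda$ and $h=\sqrt{\mu D}$, so that $h>2\varepsilon$. Let $T_\pm$ be the subdifferentials of the continuous convex functions

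$$f_\pm(y)=\max\Big\{0,\ \tfrac12(\langle y,e\rangle\mp h)^2+\mu\big(\tfrac D2-\langle y,v\rangle\big)\Big\}.$$

Both functions vanish at $z_*=Dv$, so (A) holds. On the open half-space $H=\{y:\langle y,v\rangle<D/2\}$,

$$T_\pm(y)=\{(\langle y,e\rangle\mp h)e-\mu v\}.\tag{22}$$

Let $w\in S$ and $0<c\le\Lambda$. Since $c\mu\le\delta_1\le D/4$, the point

$$w-\frac c{1+c}(\langle w,e\rangle\mp h)e+c\mu v$$

lies in $H$. By (2) and (22), it equals $P_{c,T_\pm}(w)$. The rule returns this point without its last term. This answer does not depend on $v$, and its error is at most $\delta_1$.

If $x\in S\cap\tilde F_\varepsilon$, then there are $y_\pm\in B(x,\varepsilon)\cap F_\varepsilon(T_\pm)$. These points lie in $H$, so (22) gives $|\langle y_\pm,e\rangle\mp h|\le\varepsilon$. Then $2h\le2\varepsilon+\|y_+-y_-\|\le4\varepsilon$, a contradiction.

*Case (ii).* Put $\zeta=D/4$ and $\delta=2\varepsilon^2/D\le D/8$. Let $s(w)=1$ if $\langle w,e\rangle\ge0$ and $s(w)=-1$ otherwise. Define

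$$Q(w)=w-\varepsilon s(w)e+\delta v\quad(w\in S),\qquad Q(w)=Dv\quad(w\notin S).$$

The only fixed point is $z_*=Dv$. For $w\in S$ and $a=w-Q(w)$,

$$\langle a,w-z_*\rangle=\varepsilon|\langle w,e\rangle|+\delta(D-\langle w,v\rangle)\ge\tfrac34\delta D\ge\varepsilon^2+\delta^2=\|a\|^2.$$

This is (12) with $\bar c=1$, and outside $S$ that inequality holds with equality. The rule returns $w-\varepsilon s(w)e$, whose error on $S$ is $\delta\le\delta_2$. Since $\|a\|>\varepsilon$ on $S$, we have $S\cap\tilde F_\varepsilon=\emptyset$.

*Case (iii).* Put $\delta=\min\{\delta_1,\varepsilon\}$ and $\beta=2\delta+\delta_*-\varepsilon>0$. Take an integer

$$m>\max\{2,\ 4\delta/\beta,\ 32D^2/(p\beta^2)\}$$

and unit vectors $v_1,\dots,v_m$ with $\langle v_i,v_j\rangle=-1/(m-1)$ for $i\ne j$. Let

$$s=\delta_*+\delta(1-2/m),\qquad H_i=\{x:\langle x,v_i\rangle\le-s\}.$$

For $j\in\{1,\dots,m\}$, the $j$th family consists of the normal cones of the $m+1$ sets

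$$C_0=B(0,D),\qquad C_j=H_j-\delta v_j,\qquad C_i=H_i+\delta v_i\quad(1\le i\le m,\ i\ne j).$$

The point $z_*=-2\delta(1-1/m)v_j$ lies in $C_0$ and satisfies

$$\langle z_*,v_j\rangle=-s-\delta+\delta_*,\qquad\langle z_*,v_i\rangle=-s+\delta+\delta_*\quad(i\ne j).$$

Hence $z_*-\delta_*v_i\in C_i$ for $i=1,\dots,m$, and (A) holds.

The projections of a point onto $C_i$ and onto $H_i$ differ by at most $\delta$. We answer with the projection onto $H_i$ for $i\ge1$, and exactly for $C_0$. The distribution of the output $x$ then does not depend on $j$.

If $x\in\tilde F_\varepsilon$ for the $j$th family, then $\|x\|\le2D$ and

$$\langle x,v_j\rangle\le\varepsilon-s-\delta=-\beta+2\delta/m\le-\beta/2.$$

The Gram matrix of $v_1,\dots,v_m$ has norm $m/(m-1)\le2$, so $\sum_j\langle x,v_j\rangle^2\le2\|x\|^2$. A given $x$ is therefore successful for at most $32D^2/\beta^2$ values of $j$. Averaging over $j$, we find a family whose probability of success is at most $32D^2/(m\beta^2)<p$. $\square$

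Thus, under the assumptions of Theorem 4.1, the tolerances in (14) are optimal up to absolute factors. In particular, proximal parameters at least of order $D/\varepsilon$ are necessary for tolerating resolvent errors proportional to $\varepsilon$. The quantity $2\delta_1+\delta_*$ in Theorem 3.3 cannot be decreased if the result is to hold for all finite families.
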